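# A SHARP LOGARITHMIC CORRECTION TO THE RATE OF RELAXED PICARD ITERATION ON OPEN SETS OF RIGHT-HAND SIDES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be maximal monotone, everywhere defined, and bounded on bounded sets. Dunn's relaxation process solves $y\in x+Ax$ with error $O(n^{-1/2})$. We ask how slow a relaxation process can be for all $y$ in an open set, taking the worst branch for each $y$. For bounded runs in $\mathbf R^d$, $d\ge2$, with step lengths of harmonic type such as $1/(n+1)$, the rate $n^{-1/2}(\log n)^{-\gamma}$ can persist on an open set if and only if $\gamma>1/d$. In $\ell^2$ the rate $n^{-1/2}$ itself can persist. Dunn's residual-dependent steps become harmonic if the residual norm in his rule is given a positive floor. Without the floor, the rate $n^{-1/2}$ can persist even in the plane.

## 1. Introduction.

Let $H$ be a real Hilbert space. Call $A:H\to2^H$ *admissible* if it is maximal monotone, everywhere defined, and bounded on bounded sets. For each $y\in H$, the operator $T=y-A$ has exactly one fixed point $\bar x$. A *run* is a sequence satisfying

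$$x_{n+1}=x_n+\omega_nR_n,\qquad R_n\in Tx_n-x_n,\qquad \omega_n\in[0,1].\tag{1.1}$$

It is generated by a single-valued branch $\tilde T$ of $T$ if $R_n=\tilde Tx_n-x_n$. Put $E_n=x_n-\bar x$.

Under boundedness assumptions, predetermined steps of order $1/n$ give $\|E_n\|=O(n^{-1/2})$ [3], [6]. Dunn [7] obtained this estimate for every branch and starting point with the rule

$$\omega_n=\min\{\tfrac12,\ \beta_n/N_n^2\},\qquad \beta_{n+1}=(1-2\omega_n)\beta_n+\omega_n^2N_n^2,\qquad\beta_0>0,\tag{1.2}$$

where $N_n=\|R_n\|$. He improved it to $o(n^{-1/2})$ when the branch fixes $\bar x$ and is continuous there. His hypothesis is a monotonicity condition at $\bar x$ alone. Imposing it with constant $0$ for every $y$ forces $A$ to be monotone, which leads to the present setting.

The familiar lower bounds for such processes use a single problem whose dimension grows with the number of steps [8], [10], [11]. The fixed-dimensional bounds in [2] concern function values on a problem chosen for the given horizon. None of these says whether slowness survives a change of $y$. Since almost every linear perturbation of a convex function has only nondegenerate minimizers [4], one might expect a polynomial gain for suitable $y$. It turns out that the gain can be merely logarithmic, with an exponent determined by the dimension.

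Call a run *harmonic* if, for some $K$,

$$\omega_n\le K/n,\qquad\prod_{k=m}^{n-1}(1-\omega_k)\le Km/n\qquad(1\le m\le n).\tag{1.3}$$

Examples are $\omega_n=1/(n+1)$, and (1.2) with $N_n=\max\{\|R_n\|,\sigma\}$ for any $\sigma>0$ (Note 2.1). Theorem 2.1 shows that in $\mathbf R^d$, $d\ge2$, every nonempty open set contains a set of $y$ of positive measure for which all bounded harmonic runs satisfy

$$\sum_{k=0}^\infty\Big(\max_{2^k\le n<2^{k+1}}n^{1/2}\|E_n\|\Big)^d<\infty.\tag{1.4}$$

No continuity is assumed. The main example, Theorem 2.2, shows that the exponent $d$ cannot be lowered. For each $\gamma>1/d$ it gives one operator such that every $y$ in a ball has a branch for which the steps $1/(n+1)$ produce

$$\|E_n\|\ge n^{-1/2}(\log n)^{-\gamma}\quad\text{for all large }n.\tag{1.5}$$

Theorems 2.3 and 2.4 show that the gain can disappear entirely in $\ell^2$, and also in the plane under the unmodified rule (1.2). I know of no earlier determination of a rate that persists on an open set of right-hand sides.

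Several tools have earlier models. Lemma 2.1 is a monotone analogue of the Hartman–Nirenberg lemma [9]. The enclosing sphere in Lemma 2.2 and the cap packing in Lemma 2.4 follow Dudley's treatment of convex bodies [5]. Lemma 2.5 uses the idea of steering a chaotic orbit to a small target [13]. The chain of coordinates in Theorem 2.3 is in the spirit of [11].

## 2. Results.

Put $F=I+A$ and $J=F^{-1}$, so that $\bar x=Jy$ and

$$\|Jy-Jy'\|^2\le\langle Jy-Jy',y-y'\rangle.\tag{2.1}$$

The following facts about maximal monotone operators on $\mathbf R^m$ will be used [12, Chapter 12].

- A point with a nonempty bounded value is interior to the domain, and the operator is locally bounded there.
- The operator is single-valued almost everywhere in the interior of its domain.
- Its sum with the normal cone of a ball centered in its domain is surjective.

The letters $c,C$ denote positive constants which may change from line to line, and $\pi_W$ is the orthogonal projection onto $W$.

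For $H=\mathbf R^d$, let $L(y)=F(Jy)$, a compact convex set containing $y$, and let $V(y)=\operatorname{span}(L(y)-y)$. For a subspace $W$ put

$$J_{y,W}(p)=\pi_W\big(J(y+p)-Jy\big),\qquad p\in W.$$

This map is continuous and monotone, hence maximal monotone. By (2.1), its zero set is $(L(y)-y)\cap W$.

**Lemma 2.1.** *Let $A$ be admissible on $\mathbf R^d$ and let $Y$ be nonempty and open. There are an integer $j$, a number $\rho>0$, and a compact set $Z\subset Y$ of positive measure such that, for $y\in Z$,*

*(a) $DJ(y)$ exists and its kernel is $V(y)$, of dimension $j$;*

*(b) $L(y)-y$ contains the closed $\rho$-ball of $V(y)$.*

*Moreover, $V$ is continuous on $Z$.*

**Proof.** Let $r$ be the largest integer for which $Z_0=\{y\in Y:\operatorname{rank}DJ(y)=r\}$ has positive measure. We claim that $\dim W\le r$ whenever $y\in Y$ and $(L(y)-y)\cap W$ is either $\{0\}$ or a segment $[0,e]$.

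In the first case, $\langle J_{y',W}(p),p\rangle\ge c$ on a small sphere in $W$, for all $y'$ near $y$. The image of the enclosed ball under $J_{y',W}$ therefore contains a ball. By the area formula and the theorems of Rademacher and Fubini, $DJ$ has rank at least $\dim W$ on a subset of $Y$ of positive measure.

In the second case, $G=J_{y,W}^{-1}$ has the bounded value $G(0)=[0,e]$. Choose $\xi_i\to0$ with $\xi_i/\|\xi_i\|\to-e/\|e\|$ and $G(\xi_i)=\{p_i\}$. The $p_i$ are bounded and $\langle p_i,\xi_i\rangle\ge0$. Every limit point $p$ thus lies in $[0,e]$ and has $\langle p,e\rangle\le0$, so $p_i\to0$. For large $i$ the first case applies at $y+p_i$. This proves the claim.

For $y\in Z_0$ one has $V(y)\subset\ker DJ(y)$, and the claim with $W=V(y)^\perp$ gives equality. If $y$ were not in the relative interior of $L(y)$, a point $z$ of that relative interior would contradict the claim with $W=V(y)^\perp+\mathbf R(z-y)$. Thus (b) holds with some $\rho=\rho(y)$.

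For fixed $\rho$, closedness of the graph of $L$ shows that the points satisfying (b) form a relatively closed subset of $Z_0$ on which $V$ is continuous. One of these subsets has positive measure, and it contains the required $Z$. Q.E.D.

The next lemma is the source of the exponent in (1.4).

**Lemma 2.2.** *Let $G$ be maximal monotone on $\mathbf R^j$, $j\ge1$, with nonempty values of norm at most $1$ on the closed unit ball. Let $\lambda$ be a vector-valued function on that ball with $\lambda(0)=0$ and*

$$\|\lambda(v)-\lambda(v')\|^2\le\langle g-g',v-v'\rangle\qquad(g\in Gv,\ g'\in Gv').$$

*Then $b_k=\sup_{\|v\|\le2^{-k}}\|\lambda(v)\|$ satisfies $\sum_{k\ge1}(2^{k/2}b_k)^{j+1}\le C_j$, where $C_j$ depends only on $j$.*

**Proof.** Call $(q,t,\theta,s)$ a *state* if $\|q\|=2$, $0<t\le1$, $\|\theta\|=1$, $s>0$, and $q-s\theta\in G(t\theta)$. Necessarily $1\le s\le3$. Every pair $(t,\theta)$ belongs to a state. So does every pair $(q,t)$, because $G$ plus the normal cone of the $t$-ball is surjective. For two states, expanding the hypothesis and using $s,s'\ge1$ gives

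$$\|\lambda(t\theta)-\lambda(t'\theta')\|^2+\tfrac12(t+t')\|\theta-\theta'\|^2\le(s'-s)(t-t')+\langle q-q',t\theta-t'\theta'\rangle.\tag{2.2A}$$

Suppose $t\ge2t'$, and let $\vartheta$ be either $\theta$ or $\theta'$. Then $t\theta-t'\theta'$ differs from $(t-t')\vartheta$ by at most $t\|\theta-\theta'\|$. Completing the square in (2.2A) yields

$$s'\ge s+\langle q'-q,\vartheta\rangle-\|q'-q\|^2.\tag{2.2B}$$

For $k\ge1$, let $\epsilon_k\in[0,2]$ be the supremum of $s'-s$ over pairs of states with the same $q$ and $2^{-k}\ge t>t'\ge2^{-k-1}$. Choose such a pair, with first entry $q_k$, for which $\sigma_k=s'-s\ge\epsilon_k/2$. By (2.2A), $\|\theta-\theta'\|^2\le\sigma_k$.

Now fix any $q$ with $\|q\|=2$ and choose states $(q,2^{-l},\theta_l,s_l)$, $l\ge0$. By (2.2A), the $s_l$ are nondecreasing. Apply (2.2B) to the radii $(2^{-k+1},t)$ and $(t',2^{-k-2})$, and add the results:

$$s_{k+2}-s_{k-1}\ge\sigma_k+\langle q-q_k,\theta'-\theta\rangle-2\|q-q_k\|^2.$$

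The right side is at least $\sigma_k/2$ when $\|q-q_k\|\le\sqrt{\sigma_k}/4$. Consequently

$$\sum_k\sigma_k\,\mathbf 1\{\|q-q_k\|\le\sqrt{\sigma_k}/4\}\le12.$$

Integration over the sphere $\|q\|=2$ gives $\sum_k\epsilon_k^{(j+1)/2}\le C$.

Finally, put a given $v\ne0$ into a state, and follow states with the same $q$ through all smaller dyadic radii. Since $\lambda$ is continuous at $0$, (2.2A) gives $2^{k/2}b_k\le\sum_{l\ge k}2^{-(l-k)/2}\epsilon_l^{1/2}$. Young's convolution inequality completes the proof. Q.E.D.

**Lemma 2.3.** *Let $d\ge2$ and let $Z$ be as in Lemma 2.1. For almost every $y\in Z$ there are $C$ and numbers $B_k>0$, with $\sum_k(2^{k/2}B_k)^d<\infty$, having the following property. Put $V=V(y)$ and $U=V^\perp$. Let $x=\bar x+v+w$ be sufficiently near $\bar x$, with $v\in V$ and $w\in U$, and let $g\in Fx-y$. If $k$ is large, $\|v\|\le2^{-k}$, and $\|w\|\ge B_k$, then*

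$$\langle g,w\rangle\ge0.9\|w\|^2,\qquad\|\pi_Ug\|\le C\|w\|.\tag{2.3}$$

**Proof.** Strong monotonicity of $F$ and Lemma 2.1(b) give, for every $x$,

$$\langle g,v+w\rangle\ge\|v+w\|^2+\rho\|v\|.\tag{2.4}$$

If $j=d$ the lemma is vacuous, so let $j<d$. The monotone linear map $P=DJ(y)$ has kernel $V$, and hence maps $U$ bijectively onto $U$. Let $e\in U$ be a unit vector with $\pi_Ug=\|\pi_Ug\|e$. For small $r>0$ and any $p$ with $\|p-rP^{-1}e\|\le r/10$, write $J(y+p)=\bar x+v'+w'$. Differentiability, (2.1), and (2.4) give

$$\|p\|\le Cr,\qquad\|w'-re\|\le r/5,\qquad\|v'\|\le Cr^2.\tag{2.5}$$

Take $r=4\|w\|+\|v\|^{1/2}$. Since $g$ is bounded,

$$0\le\langle g-p,\ x-J(y+p)\rangle\le Cr^2-\tfrac12r\|\pi_Ug\|.$$

Thus, near $\bar x$,

$$\|\pi_Ug\|\le C(\|w\|+\|v\|^{1/2}),\tag{2.6}$$

which is also trivially true at $\bar x$. This settles the case $j=0$. Assume from now on that $1\le j\le d-1$.

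Choose a power of two $S$ exceeding the supremum of $\|z-y'\|$ over $y'\in Z$, $z\in Fx'$, $\|x'-Jy'\|\le1$. By (2.1), $\langle J(y'+h)-Jy',h\rangle>1$ when $\|h\|=S$. It follows that $J_{y',V(y')}^{-1}$ is defined and bounded by $S$ on the ball of radius $1/S$. Put $t_k=2^{-k}/S$ and

$$b_k(y')=\max\{\|J(y'+h)-Jy'\|:\ h\in V(y'),\ \|J_{y',V(y')}(h)\|\le t_k\}.$$

These functions are upper semicontinuous on $Z$ and at least $t_k$. By (2.1), the increment $J(y'+h)-Jy'$ is a function of $J_{y',V(y')}(h)$, and Lemma 2.2 applies to it after rescaling. Since $j+1\le d$, the sum $\sum_k(2^{k/2}b_k)^d$ is bounded on $Z$.

Extend $b_k$ by zero, and let $\mathcal M$ be the Hardy–Littlewood maximal operator. It is bounded on $L^d$. Hence almost every $y\in Z$ is a density point of $Z$ at which

$$m_k=b_k(y)+\mathcal Mb_k(y)\quad\text{satisfies}\quad\sum_k(2^{k/2}m_k)^d<\infty.$$

Fix such a $y$. We claim that

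$$\|\pi_Ug\|\le C(\|w\|+m_k)\qquad\text{if }\|v\|\le t_k/2.\tag{2.7}$$

Put $r=K(\|w\|+m_k)$, with $K$ a large constant. For any fixed small $c$, (2.6) proves the claim when $r^2>ct_k$. Suppose therefore that $r^2\le ct_k$.

By density, $Z$ fills at least half of the ball of points $y+p$ allowed in (2.5). One of these points $y'=y+p\in Z$ has $b_k(y')\le Cm_k\le r/10$. Put $V'=V(y')$. Apply (2.6) at $Jy'$ to the vectors $p+\rho a$, with $a$ a unit vector in $V'$. This gives $\|\pi_Ua\|\le Cr$, and hence $\|\pi_{V'}-\pi_V\|\le Cr$. Since $\|x-Jy'\|\le2r$,

$$\|\pi_{V'}(x-Jy')\|\le t_k/2+Cr^2\le t_k.$$

There is consequently an $h\in V'$ such that $\Delta=x-J(y'+h)$ is orthogonal to $V'$ and $\|J(y'+h)-Jy'\|\le r/10$. By (2.5) and $\|v\|+\|w\|\le r/K$, we have $\|\Delta+re\|\le r/2$. Also $\|\pi_V\Delta\|\le Cr^2$. Monotonicity now gives

$$0\le\langle g-p-h,\Delta\rangle=\langle g-p,\Delta\rangle\le Cr^2-\tfrac12r\|\pi_Ug\|,$$

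which proves (2.7).

Finally, choose $h\in V$ with $J_{y,V}(h)=v$. Then $\Delta=x-J(y+h)$ lies in $U$, with $\|\Delta-w\|\le m_k$ and $\langle g,\Delta\rangle\ge\|\Delta\|^2$. For $\|w\|\ge m_k$ it follows that

$$\langle g,w\rangle\ge(\|w\|-m_k)^2-C(\|w\|+m_k)m_k.$$

Thus (2.3) holds when $\|w\|$ exceeds a suitable multiple of $m_k$. A shift of the index gives the $B_k$. Q.E.D.

**Theorem 2.1.** *Let $A$ be admissible on $\mathbf R^d$, $d\ge2$. Every nonempty open set contains a set of right-hand sides of positive measure for which every bounded harmonic run satisfies (1.4).*

**Proof.** Take $y$ as in Lemma 2.3, write $E_n=v_n+w_n$ with $v_n\in V$, $w_n\in U$, and let $\|R_n\|\le\Gamma$. By (2.4),

$$\|E_{n+1}\|^2\le(1-2\omega_n)\|E_n\|^2-2\rho\omega_n\|v_n\|+\omega_n^2\Gamma^2.\tag{2.8}$$

Since $\sum\omega_n=\infty$ and $\sum\omega_n^2<\infty$, we have $E_n\to0$. Choose $\kappa_n=M/n$ with $\kappa_{n+1}\ge\omega_n(\Gamma+\Gamma^2/\rho)$. For large $n$, let $k(n)$ be the largest $k$ with $2^{-k}\ge2\kappa_n$, and put

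$$z_n=\|w_n\|^2+\max\{\|v_n\|,\kappa_n\}^2,\qquad D_n=B_{k(n)}+3\kappa_n.$$

If $\|v_{n+1}\|>\kappa_{n+1}$, then $\|v_n\|\ge\omega_n\Gamma^2/\rho$, and (2.8) gives $z_{n+1}\le(1-2\omega_n)z_n$.

Otherwise $\|v_n\|\le2\kappa_n$. If also $\|w_n\|\ge D_n$, then (2.3) gives

$$z_{n+1}\le(1-1.7\omega_n)\|w_n\|^2+\kappa_n^2\le(1-1.5\omega_n)z_n.$$

If instead $\|w_n\|<D_n$, then $z_{n+1}\le(D_n+\kappa_n)^2+\kappa_n^2\le2D_n^2$.

In all cases $z_{n+1}\le\max\{(1-\omega_n)^{3/2}z_n,\,2D_n^2\}$ from some index $n_0$ on. Hence (1.3) yields

$$n^{1/2}\|E_n\|\le C\max_{n_0\le m\le n}(m/n)^{1/4}\,m^{1/2}D_m.$$

The maxima of $m^{1/2}D_m$ over dyadic blocks form a sequence in $\ell^d$. Young's inequality gives (1.4). Q.E.D.

The example for (1.5) has coordinates $(v,w)\in\mathbf R^{d-1}\times\mathbf R$. Near $v=0$, a small force will push $w$ away from its solution value. Monotonicity limits the total force available along any one ray, so different scales use different directions. Lemma 2.4 constructs the force, and Lemma 2.5 makes the iterates visit the right directions.

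**Lemma 2.4.** *Let $j\ge1$ and $\gamma'>1/(j+1)$, and let $\Omega$ be a nonempty open subset of the unit sphere of $\mathbf R^j$. There are a Lipschitz convex function $f\ge0$ and a bounded continuous function $b\ge0$, both vanishing at $0$, and points $\theta_k\in\Omega$, such that*

*(a) $f$ is $C^2$ off the origin, with $\|D^2f(v)\|\le C/\|v\|$;*

*(b) $(b(v)-b(v'))^2\le\langle g-g',v-v'\rangle$ for $g\in\partial f(v)$, $g'\in\partial f(v')$;*

*(c) $b(t\theta)\ge ck^{-\gamma'}2^{-k/2}$ if $\frac14\le2^kt\le4$, $\|\theta\|=1$, and $\|\theta-\theta_k\|\le ck^{-\gamma'}$.*

*For $j=1$, the bound in (c) holds for both directions $\theta$.*

**Proof.** Choose $\alpha>1$ with $\alpha/(2+\alpha(j-1))\le\gamma'$. Divide the positive integers into consecutive blocks $I_m$ of size $\lceil m^{\alpha(j-1)/2}\rceil$. For $k\in I_m$ put $r_k=m^{-\alpha/2}$. Then $r_k\ge ck^{-\gamma'}$.

To all but one of the indices in $I_m$, assign disjoint spherical caps in $\Omega$ of radius $2cr_k$ and center $\theta_k$. Choose smooth functions $0\le\chi_k\le\frac12$ supported in these caps, equal to $\frac12$ on the concentric caps of half the radius, with $\|\nabla^2\chi_k\|\le Cr_k^{-2}$. For the remaining index, define $\chi_k$ by $\sum_{l\in I_m}\chi_l=1$ and take any $\theta_k\in\Omega$. This last function is at least $\frac12$ everywhere and obeys the same derivative bound. Taylor's formula and $\chi_k\ge0$ give $r_k^2\|\nabla\chi_k\|^2\le C\chi_k$.

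Put $\mu(s)=\min\{s^{1/2},s^{-1/2}\}$, and define $\psi$ by $s\psi''(s)=\mu(s)$ and $\psi(0)=\psi'(0)=0$. Both $\psi'(s)$ and $\psi(s)/s$ lie in $[0,4]$ and differ from $4\cdot\mathbf 1\{s\ge1\}$ by at most $4\mu(s)$. Write $\mu_k=\mu(2^kt)$, so that $\sum_k\mu_k\le C$. Set

$$f_0(t\theta)=\sum_kr_k^2\,2^{-k}\psi(2^kt)\chi_k(\theta),\qquad R=\sum_kr_k^2\mu_k\chi_k(\theta).$$

Summed by blocks, the first series converges locally in $C^2$ off the origin. Since $\sum m^{-\alpha}<\infty$, we have $0\le\partial_tf_0\le C$. For $e=a\theta+u$ with $u\perp\theta$,

$$tD^2f_0[e,e]=Ra^2+2a\langle\nabla_\theta(\partial_tf_0-f_0/t),u\rangle+\partial_tf_0\,\|u\|^2+\nabla^2_\theta(f_0/t)[u,u].$$

The gradient in the second term has norm at most $C\sum_k\mu_kr_k\chi_k^{1/2}\le C\sqrt R$. The last Hessian equals

$$4\sum_{2^kt\ge1}r_k^2\nabla^2\chi_k+O(1).$$

It is bounded, because complete blocks contribute zero, and in the one incomplete block at most two terms are nonzero at any point.

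For large $M$, the function $f=f_0+M\|v\|$ therefore satisfies (a) and

$$tD^2f[e,e]\ge\tfrac12Ra^2+\|u\|^2.$$

Together with $0\le f\le C\|v\|$, this shows that $f$ is convex and Lipschitz.

Let $\nu\ge0$ be smooth, compactly supported in $(0,\infty)$, and equal to $1$ on $[\frac14,4]$. Put

$$b(t\theta)=c_0\sum_kr_k2^{-k/2}\nu(2^kt)\chi_k(\theta).$$

Then (c) holds. At each $t$, boundedly many terms are present, and they have $\mu_k\ge c$. Thus $t^{1/2}|Db[e]|\le Cc_0(\sqrt R\,|a|+\|u\|)$, and $(Db[e])^2\le D^2f[e,e]$ for small $c_0$. Integration along $[v',v]$ and the Schwarz inequality give (b). A jump of the derivative of $f$ at the origin only increases the right side of (b). Q.E.D.

**Lemma 2.5.** *Let $j\ge2$ and $Q_0=[-\frac1{100},\frac1{100}]^j$. For every sufficiently small $\eta>0$ there is a sublinear function $h$ on $\mathbf R^j$ with the following properties.*

*(a) $\partial h(0)$ contains neighborhoods of $0$ and $-e_1$ which are independent of $\eta$.*

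*(b) Let $\zeta_n$ be $C^1$ maps on $\{\|X\|\ge\frac12\}$ with $\|\zeta_n\|\le\eta^2$ and $\|D\zeta_n\|\le\eta$. Let $Q_k\subset Q_0$, $k\ge1$, be coordinate cubes of half-side at least $ck^{-\gamma'}$. Then the recursion*

$$X_{n+1}=X_n-\nabla h(X_n)+\zeta_n(X_n)\tag{2.9}$$

*has an orbit, consisting of differentiability points of $h$, with $X_1\in e_1+\eta Q_0$ and $\frac12\le\|X_n\|\le3$. For $k\ge k_0$, this orbit lies in $e_1+\eta Q_k$ at no fewer than $c'2^k/\log k$ times $n\in[2^k,2^{k+1})$. The constants $c'>0$ and $k_0$ do not depend on the $\zeta_n$.*

**Proof.** With indices modulo $4$, put

$$p_1=e_1,\quad p_2=-2e_1,\quad p_3=e_2,\quad p_4=-2e_2,\qquad g_i=p_i-p_{i+1}.$$

One checks that $\langle g_i,p_i\rangle>\max\{0,\langle g_l,p_i\rangle\}$ for $l\ne i$. Let $\ell_i(X)=\langle X,p_i\rangle/\|p_i\|^2$, $S_1=S_2=\{2,\dots,j\}$, $S_3=S_4=\{1\}$, and $\Lambda=1024$.

Define convex functions $\phi_i$ with $\phi_i(0)=0$ as follows. For odd $i$, $\phi_i'(s)=(\Lambda+1)s$ on $[-2,2]$. For even $i$, $\phi_i'(s)$ is the integer nearest to $s$ on $[-4\Lambda,4\Lambda]$. Outside these intervals, continue $\phi_i$ affinely. The conjugate $\phi_i^*$ is bounded on its compact domain, and $\phi_i^*(0)=0$. With superscripts denoting coordinates, set

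$$h_i(X)=\langle g_i,X\rangle+\sum_{l\in S_i}\ \max_{a\in\operatorname{dom}\phi_i^*}\big(\eta aX^l-\eta^2\phi_i^*(a)\ell_i(X)\big),$$

$$h(X)=\max\{h_1(X),\dots,h_4(X),|X^3|,\dots,|X^j|\}.$$

Then $\partial h(0)$ contains the convex hull of the $g_i$ and of $\pm e_l$, $l\ge3$. This proves (a).

For small $\eta$, in a fixed neighborhood of $p_i$,

$$h(X)=\langle g_i,X\rangle+\eta^2\ell_i(X)\sum_{l\in S_i}\phi_i\Big(\frac{X^l}{\eta\ell_i(X)}\Big).$$

At times $n\equiv i\pmod 4$, write $X_n=p_i+\eta z$. On the bounded ranges of $z$ used below, (2.9) acts on $z$ as follows, up to an error whose size and Lipschitz constant are $O(\eta)$.

- For odd $i$, it multiplies the coordinates in $S_i$ by $-\Lambda$.
- For even $i$, it subtracts from each coordinate $z^l$, $l\in S_i$, the integer nearest to $z^l/\ell_i(X_n)$. Here the Lipschitz estimate holds inside each cell bounded by the cuts $z^l=(m+\frac12)\ell_i(X_n)$, $m\in\mathbf Z$.

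The other coordinates are unchanged up to the same error.

Consider a map on a box with half-sides $r_l$ which is a diagonal affine map, with factors $|\lambda_l|\ge1$, plus a continuous error of oscillation at most $\frac12\min r_l$. By Brouwer's theorem, its image contains the box with half-sides $|\lambda_l|r_l/2$ centered at the image of the center. Say that the first box *covers* the second.

Write $(r;r')$ for a box with half-side $r$ in the first coordinate and $r'$ in the others. Start at phase $1$ with a cube in $[-1,1]^j$ of half-side $r\le\frac1{100}$. With arrows denoting covering, the next four steps give

$$(r;r)\to(\tfrac r2;512r)\supset(\tfrac r2;16r)\to(\tfrac r4;8r)\to(128r;4r)\supset(4r;4r)\to(2r;2r).$$

The two subboxes must lie inside single cells. The cuts are at least $0.9$ apart and move by only $O(\eta r)$ across the box, so it suffices to shift each relevant center coordinate by at most $17r$. The boxes being mapped have aspect ratio at most $32$, so one small $\eta$ serves for all $r$. The final center has coordinates of modulus at most $\frac12+O(\eta)$, and the final cube again lies in $[-1,1]^j$.

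When $r=\frac1{100}$, there is room to center both subboxes midway between consecutive cuts. The final center is then $O(\eta)$, and the final cube contains $Q_0$. Thus $Q_k$ covers $Q_0$ through a chain of at most $C\log(k+1)$ boxes.

Begin with $Q_0$ at time $1$. Whenever $Q_0$ has been covered at a phase $1$ time $n\in[2^k,2^{k+1})$, pass to $Q_k$ and begin again. This produces an infinite chain of boxes, each covering the next. The initial points whose orbits follow the first $N$ boxes form nonempty nested compact sets. A point of their intersection gives the required orbit. Q.E.D.

**Theorem 2.2.** *Let $d\ge2$ and $\gamma>1/d$. There are an admissible $A$ on $\mathbf R^d$, an open ball $Y$, and an integer $n_0$ with the following property. For every $y\in Y$, some branch of $y-A$ generates, from $x_0=0$ with $\omega_n=1/(n+1)$, a bounded run satisfying (1.5) for all $n\ge n_0$.*

**Proof.** Put $j=d-1$ and fix $\gamma'\in(1/d,\gamma)$. If $j\ge2$, take $\eta$ and $h$ from Lemma 2.5, and let $\Omega$ consist of the directions of $e_1+\eta z$ with $z$ interior to $\frac12Q_0$. If $j=1$, take $h(v)=2|v|$ and $\Omega=\{\pm1\}$. With $f,b$ from Lemma 2.4 and a small $\delta>0$, define on $\mathbf R^j\times\mathbf R$

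$$A(v,w)=\big(\partial h(v)+\delta\,\partial f(v),\ \ w-\sqrt\delta\,b(v)\big).$$

By Lemma 2.4(b), the monotonicity pairing for two points is at least

$$\delta(\Delta b)^2-\sqrt\delta\,\Delta b\,\Delta w+(\Delta w)^2\ge0.$$

The operator is bounded on bounded sets and has closed graph and nonempty convex values, so it is admissible. For small $y=(y',y'')$, the solution is $\bar x=(0,y''/2)$.

Write $x_n=(v_n,w_n)$, $X_n=nv_n$, and $u_n=w_n-y''/2$. The process becomes

$$X_{n+1}\in X_n+y'-\partial h(X_n)-\delta\,\partial f(v_n),\tag{2.10A}$$

$$n(n-1)u_n=\sqrt\delta\sum_{i<n}i\,b(v_i).\tag{2.10B}$$

Let $j\ge2$. For small $\delta$ and $y$, the maps $\zeta_n(X)=y'-\delta\nabla f(X/n)$ satisfy the hypotheses of Lemma 2.5, by Lemma 2.4(a). Choose the $Q_k$ so that all directions in $e_1+\eta Q_k$ satisfy the condition in Lemma 2.4(c). By Lemma 2.5(a), the resulting point $X_1$ is obtained from a suitable value of the branch at $x_0=0$. At all later iterates $A$ is single-valued.

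Let $j=1$. Take the first component of the branch of $A$ to be $2$ at $v=0$. For small $\delta$ and $y$, (2.10A) gives $|X_n|\le3$ and $|X_{n+1}-X_n|\ge\frac32$. Thus $|X_n|\ge\frac12$ at one of any two consecutive times.

In both cases the run is bounded. For large $k$, we have $b(v_i)\ge ck^{-\gamma'}2^{-k/2}$ for at least $c2^k/\log k$ indices $i\in[2^k,2^{k+1})$. Since $b\ge0$, keeping only the last complete dyadic block in (2.10B) gives

$$\|E_n\|\ge u_n\ge\frac{c\,n^{-1/2}(\log n)^{-\gamma'}}{\log\log n}$$

for large $n$, uniformly in $y$. This implies (1.5). Q.E.D.

**Corollary 1.** *Let $d\ge2$ and $\gamma\in\mathbf R$. The following are equivalent.*

*(i) For some admissible $A$ on $\mathbf R^d$, every $y$ in some nonempty open set has a bounded harmonic run with $\liminf n^{1/2}(\log n)^\gamma\|E_n\|>0$.*

*(ii) $\gamma>1/d$.*

**Proof.** Theorem 2.2 gives (ii) $\Rightarrow$ (i). Under (i), Theorem 2.1 gives $\sum k^{-\gamma d}<\infty$. Q.E.D.

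**Theorem 2.3.** *There are an admissible $A$ on $\ell^2\times\mathbf R$ with bounded range, and one branch of $A$, such that the run from $x_0=0$ with $\omega_n=1/(n+1)$ satisfies $\|E_n\|\ge\frac12n^{-1/2}$ for all $\|y\|\le\frac1{12}$ and $n\ge2$.*

**Proof.** The balls $K_m=\{v:\|mv-e_m\|\le\frac1{12}\}$, $m\ge1$, are disjoint and exclude $0$. For $|w|\le2$, put

$$A_0(v,w)=(mv-e_{m+1},\ w-m^{-1/2})\qquad(v\in K_m),$$

$$A_0(0,w)=\big(\{-e_1\}\cup\{a:\|a\|\le\tfrac1{12}\}\big)\times\{w\}.$$

Let $v\in K_m$ and $a=mv-e_{m+1}$, and let $a'$ be the first component of a value from any other piece. Then $\langle a-a',e_m\rangle\ge\frac56$ and $\|a-a'\|\le3$, so $\langle a-a',v\rangle\ge1/(2m)$.

For points over $K_m$ and $K_k$ with $k\ne m$, the first components therefore contribute at least $\frac12(m^{-1}+k^{-1})$ to the monotonicity pairing. The second components contribute at least $-\frac14(m^{-1/2}-k^{-1/2})^2$. The piece $v=0$ is the case $k=\infty$, and monotonicity within a piece is clear. Hence $A_0$ is monotone.

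A monotone operator has a maximal monotone extension with range in the closed convex hull of its range, and a maximal monotone operator with bounded range is everywhere defined [1, Chapter 21, applied to the inverse]. Let $A$ be such an extension. Choose a branch which agrees with $A_0$ on each $K_m\times[-2,2]$ and equals $(-e_1,0)$ at the origin.

For $y=(y',y'')$ one has $\bar x=(0,y''/2)$. Induction gives $nv_n=e_n+y'$ for $n\ge1$ and, as in (2.10B),

$$w_n-\frac{y''}2=\frac1{n(n-1)}\sum_{i<n}i^{1/2}\in\big[\tfrac12n^{-1/2},\ \tfrac12\big]\qquad(n\ge2).$$

Q.E.D.

**Theorem 2.4.** *Given $\beta_0>0$, let $A=\partial(M|t|+\frac52w^2)$ on $\mathbf R^2$, with $M$ sufficiently large. There is a nonempty open set of $y$ for each of which some branch makes the rule (1.2), with $N_n=\|R_n\|$ and $x_0=0$, satisfy $\|E_n\|\ge cn^{-1/2}$ for all large $n$.*

**Proof.** By scaling, take $M=1$ and $\beta_0$ small. Let $\frac14<y_1<\frac12$ and $\beta_0/3<(y_2/6)^2<\beta_0/2$. Then $\bar x=(0,y_2/6)$. With $u=w-y_2/6$, the negative residual is $(p,6u)$. Here $p=t+1-y_1$ for $t>0$, and any $p\in[-1,0]$ is available at $t=0$.

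Suppose $t=0$ and $u^2\le\beta$, and choose $p=-s$ with $s\in[\frac14,1]$. Two steps later,

$$t=\beta\big(s^{-1}-(1-y_1)^{-1}+O(\beta)\big).$$

This is continuous in $s$ and changes sign, so some $s$ returns the process exactly to $t=0$. Each step of such an excursion multiplies $\beta$ by $1-\omega$, increases $1/\beta$ by an amount in $[\frac12,17]$, and multiplies $u$ by $1-6\omega\in[(1-\omega)^7,(1-\omega)^6]$.

A *round* starts with $t=0$, $\beta=\beta_*$, and $\frac13\le u^2/\beta_*\le\frac12$. Make excursions until $\beta\le\beta_*/2$. This takes at least $1/(17\beta_*)$ steps and multiplies $u$ by a factor in $[3^{-7},2^{-6}]$. Now choose $p=0$. Rule (1.2) gives $\omega=\frac12$ and replaces $(u,\beta)$ by $(-2u,9u^2)$, so a new round can start.

Throughout the new round, $u_n^2\ge c\beta_*$ and $n\ge1/(17\beta_*)$. This is the asserted bound.

Within a round, $|u|$ decreases strictly. Consecutive rounds have opposite signs of $u$, and rounds of equal sign use disjoint ranges of $u$. No point is visited twice, so the choices define a branch. Q.E.D.

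**Note 2.1.** Use $N_n=\max\{\|R_n\|,\sigma\}$ in (1.2), with $\sigma>0$. As in [7], induction gives $\|E_n\|^2\le\max\{1,\|E_0\|^2/\beta_0\}\beta_n$ and $\beta_{n+1}\le(1-\omega_n)\beta_n$. The run is therefore bounded, and $\beta_n\to0$. For large $n$,

$$\beta_{n+1}=(1-\omega_n)\beta_n,\qquad\beta_{n+1}^{-1}-\beta_n^{-1}=(N_n^2-\beta_n)^{-1}.$$

Thus $n\beta_n$ stays between positive constants, and (1.3) holds. Theorem 2.1 applies to this rule for every starting point and branch. Theorem 2.4 shows that it fails for $\sigma=0$.

**Note 2.2.** For $d\ge3$, the branch of $A$ in Theorem 2.2 depends on $y$, though only through its value at $x_0$. The theorem therefore limits estimates which, like those in [7], hold for every branch. Whether one branch of $A$ can serve all $y$ when $d\ge3$ is not decided here. Nor is it claimed that (1.4) holds for almost every $y$.
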